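\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\cnp}{\textbf{NP}}
\newcommand{\prob}{\mbox{MinConCD}}
\newcommand{\proboverlap}{\mbox{MinConCDO}}
\newcommand{\algo}{\textsc{Auction}}
\newcommand{\eps}{\epsilon}

\title{Near-Optimal Cluster Descriptors for Any Number of Clusters,\\ and the Value of Sharing Tags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering can be explained by giving each cluster a small set of tags that covers a required number of its objects, with no tag given to two clusters. The constant-factor guarantees known for this problem [Sambaturu et al., AAAI 2020] need either a fixed number of clusters or tags that cover few objects. In general the problem contains the Santa Claus problem, for which no constant factor is known in polynomial time.

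We show that this obstacle disappears once a tag may be used twice. A deterministic ascending auction then meets half of every requirement, on every feasible instance, at no more than twice the optimal cost. With strictly disjoint descriptors, the same auction never exceeds the optimal cost and meets half of what remains of each requirement after discounting one tag. We also show that the number of uses per tag needed to meet a $1-\xi$ fraction of every requirement in polynomial time is $(1+o(1))\ln(1/\xi)$. Finally, for $k$ clusters and $r\ge1$ uses per tag, we attain the optimal fraction $1-e^{-r}-\eps$ in $k^{O_\eps(k)}$ times polynomial time. All of the algorithms work for arbitrary monotone submodular functions, and so they apply to submodular max-min allocation with a budget.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The output of a clustering method is often hard to interpret. Davidson, Gourru and Ravi \cite{DGR} proposed to explain it with \emph{tags}, attributes of the objects that played no part in the clustering. Each cluster receives a set of tags, called its descriptor, and an object is covered if it carries a tag from the descriptor of its own cluster. The descriptors should be short, and they should be disjoint so that they tell the clusters apart.

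Sambaturu et al.\ \cite{SGD} observed that maximizing total coverage can leave some clusters unexplained. Their problem \prob{} therefore gives each of the $k$ clusters $C_\ell$ its own requirement $M_\ell$. An $(\alpha,\delta)$-approximation covers $\alpha M_\ell$ objects of every cluster at $\delta$ times the optimal cost $B^*$. They obtained a $(1-2/e,1)$-approximation for $k=2$. For general $k$ they obtained a $(1/8,2)$-approximation under two main conditions: $M_\ell=\Omega(|C_\ell|)$, and each of the $n$ objects shares a tag with only $O(\min_\ell|C_\ell|/\log n)$ others.

The second condition excludes any tag that covers a constant fraction of a large cluster, and these are the tags one would most like to see in an explanation. They are also the source of the difficulty. If every object has one tag, \prob{} contains the Santa Claus problem \cite{BD,BS} with values written in unary. The best polynomial-time guarantee known for that problem is a small power of the input size \cite{CCK}. This leads to our question: \emph{what must be given up to obtain a constant factor for every cluster, for any $k$ and any tags?}

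\smallskip\noindent
\textbf{Our contributions.} We show that it is enough to give up one tag per cluster, or to let each tag appear twice. Let $\eta_\ell$ be the largest number of objects of $C_\ell$ covered by one tag. A solution has \emph{load} $r$ if no tag lies in more than $r$ descriptors. The benchmark $B^*$ always refers to disjoint descriptors.

\smallskip\noindent
(1) \textbf{A guarantee for every instance.} Algorithm \algo{} is deterministic, runs in polynomial time and solves no linear program. It finds disjoint descriptors of cost at most $B^*$ that cover $(M_\ell-\eta_\ell)/2$ objects of every cluster. With load $2$ it gives a $(1/2,2)$-approximation with no additive loss (Theorem~\ref{thm:auction}). The cost of a tag may depend on the cluster that uses it.

\smallskip\noindent
(2) \textbf{The value of sharing.} With load $r$ we obtain a $(1-re^{1-r}-\eps,\,r)$-approximation in randomized polynomial time (Theorem~\ref{thm:share}). Exceeding $1-e^{-r}$ is \cnp-hard at any cost (Proposition~\ref{pro:load}). The load needed for a $1-\xi$ fraction is therefore between $\ln(1/\xi)$ and $\ln(1/\xi)+\ln\ln(1/\xi)+O(1)$, whatever the size of the instance.

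\smallskip\noindent
(3) \textbf{The optimal ratio for a moderate number of clusters.} For every load $r\ge1$ we obtain a $(1-e^{-r}-\eps,\,r)$-approximation in $(k/\eps)^{O(k/\eps)}$ times polynomial time (Theorem~\ref{thm:fpt}). In particular, disjoint descriptors with the best possible guarantee $(1-1/e-\eps,1)$ can be found in polynomial time for up to $O(\log n/\log\log n)$ clusters.

\smallskip\noindent
(4) \textbf{Extensions.} The auction handles the bounded overlap problem of \cite{SGD} for every $k$ (Theorem~\ref{thm:overlap}). It also shows that every fractional allocation among submodular agents is the average of integral ones in which \emph{each} agent keeps half of its fractional value, up to one item (Theorem~\ref{thm:lottery}).

\smallskip\noindent
\textbf{Our techniques.}
In the auction, a cluster that is short of its goal buys the tag with the lowest price per newly covered object, taking it from its holder if necessary. Ascending auctions are classical \cite{KC,Ber}, and auctions in which submodular bidders never withdraw are known to give half of the optimal \emph{total} value \cite{FKL}. To get a guarantee for each cluster, we let a cluster bid without any limit on the price but stop as soon as it reaches its goal. We show that it has then always paid less for the tags it holds than $r$ times the current price of its optimal descriptor. Summing this inequality bounds the cost and the running time together.

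Results (2) and (3) use two known tools: continuous greedy for several objectives \cite{CVZ}, and cycle cancellation for the multilinear extension \cite{CKMV}. The second tool loses one tag per cluster, which may be all that the cluster has. We apply the tools to modified functions for which this loss is harmless. For (2), each copy of a tag is made to fail with probability $1/r$. For (3), color coding \cite{AYZ} makes the few important tags private, and the marginal values of all other tags are capped.

\smallskip\noindent
\textbf{Related work.}
For constant $k$, Theorem~7.2 of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ} already implies a $(1-1/e-\eps,1)$-approximation for \prob. It enumerates tags of the optimum, so $k$ appears in the exponent of the input size. Faster algorithms are known for a cardinality constraint alone, when the budget is large compared with $k$ \cite{Udw,SM}.

For general $k$, the closest result is the cycle cancellation of Chekuri, Kulkarni, Mehta and Vondr\'ak \cite{CKMV}. With continuous greedy it gives coverage $(1-1/e-\eps)M_\ell-\eta_\ell$. This is better than $(M_\ell-\eta_\ell)/2$ when $\eta_\ell$ is below about $0.26M_\ell$. It is void once $\eta_\ell\ge(1-1/e)M_\ell$, and it does not control costs that depend on the cluster.

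For additive functions, one can lose a single item and preserve arbitrary costs \cite{ST,BD}. Theorems~\ref{thm:auction} and~\ref{thm:lottery} extend this to submodular functions at the price of a factor~2. Without extra copies or additive loss, the general submodular and budgeted Santa Claus problems have only superconstant guarantees \cite{BMR,RRW,BLR}; see \cite{Barriers} for recent barriers. Extra copies of items have been studied for maximin shares \cite{AEFFG}. Greedy bidding gives constant fractions of such shares to submodular agents \cite{BF}. A share is defined by one agent's function, whereas our requirements may be any jointly feasible values.

\section{Preliminaries}
\label{sec:prelims}

\noindent
\textbf{Notation and Definitions.}
There are $n$ objects, partitioned into clusters $C_1,\dots,C_k$, and a set $T$ of $m$ tags. For $Y\subseteq T$, let $f_\ell(Y)$ be the number of objects of $C_\ell$ that carry a tag in $Y$. Write $Y+j$ for $Y\cup\{j\}$, and put $f_\ell(j\mid Y)=f_\ell(Y+j)-f_\ell(Y)$ and $\eta_\ell=\max_j f_\ell(\{j\})$. The function $f_\ell$ is monotone and submodular: $f_\ell(j\mid Y)$ is nonnegative and does not increase as $Y$ grows.

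Our algorithms use only these two properties, the fact that $f_\ell(\emptyset)=0$, and a value oracle. When $f_1,\dots,f_k$ are arbitrary rational-valued functions of this kind, we speak of a \emph{submodular instance}. The truncation $\min\{f_\ell,M_\ell\}$ is again monotone and submodular.

\smallskip\noindent
\textbf{Problem statement (\prob).}

\noindent\underline{Instance}: Functions $f_1,\dots,f_k$, requirements $M_1,\dots,M_k>0$, and integer costs $c_{\ell j}\ge0$.

\noindent\underline{Requirement}: Find pairwise disjoint sets $X_1,\dots,X_k\subseteq T$ with $f_\ell(X_\ell)\ge M_\ell$ for all $\ell$, minimizing $c(X)=\sum_\ell\sum_{j\in X_\ell}c_{\ell j}$.

\smallskip
The problem in \cite{SGD} has integer requirements and \emph{unit costs} $c_{\ell j}=1$. General costs allow one, for example, to charge a tag for the objects outside $C_\ell$ that carry it. We assume that the instance is feasible and fix an optimal solution $(O_1,\dots,O_k)$ of cost $B^*$.

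\smallskip\noindent
\textbf{Approximation algorithms.}
A solution $X=(X_1,\dots,X_k)$ is an \emph{$(\alpha,\delta)$-approximation of load $r$} if $f_\ell(X_\ell)\ge\alpha M_\ell$ for all $\ell$, $c(X)\le\delta B^*$, and every tag lies in at most $r$ of the sets. The next two propositions mark the limits. Both hold for coverage functions with unit costs. They apply to randomized algorithms unless $\cnp\subseteq\textbf{BPP}$.

\begin{proposition}\label{pro:load}
Fix an integer $r\ge1$ and $\alpha>1-e^{-r}$. Unless $\textbf{P}=\cnp$, no polynomial-time algorithm finds
(a) a solution of load $r$ and of any cost with $f_\ell(X_\ell)\ge\alpha M_\ell$ for all $\ell$, or
(b) an $(\alpha,r)$-approximation of any load, even for $k=2$.
\end{proposition}
\begin{proof}
For every fixed $\eps>0$, it is \cnp-hard to approximate Set Cover on $u$ elements within $(1-\eps)\ln u$ \cite{DS}. Take sets $A_0,\dots,A_{q-1}$ with a minimum cover $A_{o_1},\dots,A_{o_b}$. We can try all values of $b$, and we may assume $\alpha<1$.

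For (a), create clusters indexed by $\ell\in\mathbb Z_q$, each a copy of the universe that must be covered completely. The tags are the pairs $(a,s)\in\mathbb Z_q\times[b]$, and tag $(a,s)$ covers $A_{a+\ell}$ in cluster $\ell$. The descriptors $\{(o_s-\ell,s):s\in[b]\}$ are disjoint, so the instance is feasible. A solution of load $r$ uses at most $rqb$ tags with multiplicity, so some cluster has at most $rb$. For (b), take two clusters, each with a private copy of the set system. Then $B^*\le2b$, and again some cluster has at most $rb$ tags.

In both cases we find $rb$ sets that cover an $\alpha$ fraction of the elements. Repeating on the uncovered elements gives a cover of size at most $rb\,(1+\ln u/\ln\frac1{1-\alpha})$. Since $\ln\frac1{1-\alpha}>r$, this is at most $(1-\eps)b\ln u$ for some fixed $\eps>0$ and all large $u$.
\end{proof}

The second proposition is the standard hardness of the Santa Claus problem \cite{BD,CCK}, restated for descriptors. It shows that the dependence on $k$ in Theorem~\ref{thm:fpt} cannot be polynomial unless $\cnp\subseteq\textbf{BPP}$.

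\begin{proposition}\label{pro:half}
For $\alpha>1/2$, it is \cnp-hard to find disjoint descriptors with $f_\ell(X_\ell)\ge\alpha M_\ell$ for all $\ell$.
\end{proposition}
\begin{proof}
Take a CNF formula in which each literal occurs at most twice. Create a cluster with one object for each clause, and a cluster with two objects for each literal. Require full coverage; with $\alpha>1/2$ the approximate solution must also cover everything. Each variable has a tag that covers the four objects of its two literals. Each literal has two further tags. The $i$th of these covers its $i$th object and the clause of its $i$th occurrence, if there is one.

A literal that does not get the variable tag needs both of its own tags. So a clause can be covered only through a literal that holds the variable tag, and any solution gives a satisfying assignment. Conversely, giving the variable tags to the true literals of a satisfying assignment leads to a solution.
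\end{proof}

\noindent
\textbf{Other variations.}
In the problem \proboverlap{} of \cite{SGD}, disjointness is replaced by a bound $B_o$ on the \emph{overlap} $\sum_{\ell<\ell'}|X_\ell\cap X_{\ell'}|$.

\section{Algorithms}
\label{sec:algorithms}

\subsection{Algorithm \algo: approximation using ascending prices}

Algorithm~\ref{alg:auction} takes a load $r\ge1$, a budget $B>0$ and an accuracy $\eps\in(0,1/2]$. If $r\ge2$, we first replace each $f_\ell$ by $\min\{f_\ell,M_\ell\}$. This does not change the feasible solutions, and marginal values remain at most $\eta_\ell$. The goal of cluster $\ell$ is
\[
L_\ell=L^*_\ell-\eps M_\ell,\qquad\text{where}\qquad
L^*_\ell=\max\Big\{\frac{rM_\ell-\eta_\ell}{r+1},\ \Big(1-\frac1r\Big)M_\ell\Big\}.
\]

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{An instance of \prob, and parameters $r$, $B$, $\eps$.}
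\Output{$X=(X_1,\dots,X_k)$, where $X_\ell$ is the set of tags of which cluster $\ell$ holds a copy.}
Create $r$ copies of each tag. Every copy has price $0$ and no holder. Set $\kappa=\eps B/m$.\;
\While{some cluster $\ell$ has $f_\ell(X_\ell)<L_\ell$}{
For each tag $j$, let $p_j$ be the lowest price of a copy of $j$.\;
Among the tags with $f_\ell(j\mid X_\ell)>0$, choose $j$ to minimize $(c_{\ell j}+p_j)/f_\ell(j\mid X_\ell)$.\;
Give a copy of $j$ of price $p_j$ to $\ell$, taking it from its holder if it has one.\;
Raise the price of this copy by $\kappa$.\;
}
Return $X$.\;
\caption{Algorithm \algo}
\label{alg:auction}
\end{algorithm}

We call an iteration a \emph{purchase}, and we call $c_{\ell j}+p_j$, taken before the raise, its \emph{payment}. A cluster never holds two copies of one tag and never gives up a copy voluntarily. Prices never fall, and every copy with a positive price has a holder.

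The analysis compares the auction with a fractional solution that the algorithm does not know. A \emph{witness} is a vector $x\ge0$ with $\sum_\ell x_{\ell j}\le1$ for all $j$ that satisfies Wolsey's inequalities \cite{Wol}:
\begin{equation}\label{eq:witness}
\sum_{j\in T}x_{\ell j}\,f_\ell(j\mid Y)\ \ge\ M_\ell-f_\ell(Y)\qquad\text{for all $\ell$ and all }Y\subseteq T.
\end{equation}
By monotonicity and submodularity, the incidence vector of $(O_1,\dots,O_k)$ is a witness. For the next two lemmas, fix a witness with $\sum_{\ell,j}c_{\ell j}x_{\ell j}\le B$. Let
\[
W_\ell=\sum_{j}x_{\ell j}(c_{\ell j}+p_j)
\]
be what cluster $\ell$ would pay for its part of the witness at the current prices. This quantity never decreases.

\begin{lemma}\label{lem:pay}
After every purchase, and for every $\ell$, the payments that $\ell$ made for the copies it now holds add up to at most $(1-\eps)rW_\ell$. Only the latest purchase of each copy is counted.
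\end{lemma}
\begin{proof}
We drop the subscript $\ell$. If $L\le0$ the cluster never buys, so assume $0<L<M$.

Suppose that the cluster is about to buy while holding $Y$. Then $f(Y)<L$, so by \eqref{eq:witness} some tag has positive marginal value. Let $\mu$ be the minimum ratio in Step~4. Every tag $i$ satisfies $c_i+p_i\ge\mu f(i\mid Y)$. Multiplying by $x_i$, summing and using \eqref{eq:witness} gives $W\ge\mu(M-f(Y))$. The payment for the chosen tag $j$ is therefore at most
\begin{equation}\label{eq:onepay}
\frac{f(j\mid Y)}{M-f(Y)}\,W .
\end{equation}
This remains true for all later values of $W$.

Now let $j_1,\dots,j_q$ be the tags currently held, in the order of their latest purchases, and let $Y_t$ be the set held just before $j_t$ was bought. The tags $j_1,\dots,j_{t-1}$ have been held continuously since before that moment, so they belong to $Y_t$. By submodularity,
\[
\sum_{t<q}f(j_t\mid Y_t)\ \le\ \sum_{t<q}f(j_t\mid\{j_1,\dots,j_{t-1}\})\ =\ f(\{j_1,\dots,j_{q-1}\})\ \le\ f(Y_q)\ <\ L .
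\]
Each denominator in \eqref{eq:onepay} exceeds $M-L$. So the first $q-1$ payments total at most $\frac{L}{M-L}W$. For the last payment we distinguish two cases.

If $L^*=(rM-\eta)/(r+1)$, we use $f(j_q\mid Y_q)\le\eta$. The total is at most $W$ times
\[
\frac{L+\eta}{M-L}\ =\ r-\frac{(r+1)\eps M}{M-L}\ \le\ (1-\eps)r .
\]
Otherwise $L^*=(1-1/r)M$. Since $L>0$ we have $r\ge2$, so $f\le M$ and the last payment is at most $W$ by \eqref{eq:onepay}. The total is at most $W$ times
\[
\frac{L}{M-L}+1\ =\ \frac{r}{1+r\eps}\ \le\ \frac r{1+2\eps}\ \le\ (1-\eps)r .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stop}
The auction stops after at most $rm/\eps^2$ purchases. It returns a solution of load $r$ with $c(X)\le rB$ and $f_\ell(X_\ell)\ge L_\ell$ for all $\ell$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the sum of the prices of all $rm$ copies. The latest payment for a held copy is its cost plus its current price minus $\kappa$, and copies with no holder have price $0$. So the payments counted in Lemma~\ref{lem:pay} total at least $c(X)+\Pi-\kappa rm$. On the other hand,
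\[
\sum_\ell W_\ell\ \le\ B+\sum_jp_j\ \le\ B+\Pi/r .
\]
Lemma~\ref{lem:pay} now gives $c(X)+\Pi-\eps rB\le(1-\eps)(rB+\Pi)$. That is, after every purchase,
\[
c(X)+\eps\,\Pi\ \le\ rB .
\]
This bounds the cost. The number of purchases is $\Pi/\kappa\le rm/\eps^2$, and the loop ends only when every goal is met.
\end{proof}

\begin{theorem}\label{thm:auction}
For every integer $r\ge1$ and every feasible instance of \prob, a deterministic polynomial-time algorithm finds a solution of load $r$ and cost at most $rB^*$ with $f_\ell(X_\ell)\ge L_\ell^*$ for all $\ell$. In particular, it finds
\begin{itemize}
\item[(a)] disjoint descriptors of cost at most $B^*$ with $f_\ell(X_\ell)\ge(M_\ell-\eta_\ell)/2$ for all $\ell$;
\item[(b)] a $(1/2,2)$-approximation of load $2$.
\end{itemize}
For submodular instances the same holds with a further loss of $\eps M_\ell$, in time polynomial in the input size and $1/\eps$.
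\end{theorem}
\begin{proof}
Call a run with integer budget $B\ge1$ successful if it meets every goal within $rm/\eps^2$ purchases and has cost at most $rB$. By Lemma~\ref{lem:stop}, every run with $B\ge B^*$ is successful. Binary search therefore finds a successful $B\le\max\{B^*,1\}$. To handle $B^*=0$, we also run the auction with $B=1/(2r)$; if $B^*=0$, the integer cost of its output is $0$. We return the cheapest output that meets the goals.

For coverage functions take $\eps=1/(3rn)$. Then $\eps M_\ell<1/(r+1)$. Since $f_\ell(X_\ell)$ is an integer and $L_\ell^*$ is a multiple of $1/r$ or of $1/(r+1)$, the bound $f_\ell(X_\ell)\ge L_\ell$ implies $f_\ell(X_\ell)\ge L_\ell^*$.
\end{proof}

Under the conditions of the $(1/8,2)$-approximation of \cite{SGD} we have $\eta_\ell=O(M_\ell/\log n)$, so part (a) gives a $(1/2-o(1),1)$-approximation there. With zero costs and a search over a common requirement, part (b) says that two copies of each item suffice for a $(2+\eps)$-approximation to the general submodular Santa Claus problem.

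\subsection{Approximation for the \proboverlap{} problem}

The algorithm of \cite{SGD} for this problem needs $k=2$ and the conditions stated in Section~\ref{sec:intro}. It covers $M_\ell/8$ objects with cost $3B$ and overlap $3B_o$. Because the auction accepts arbitrary costs, we can put a price on overlap directly.

\begin{theorem}\label{thm:overlap}
Suppose that some descriptors meet all requirements with cost at most $B$ and overlap at most $B_o$, where $B$ and $B_o$ are positive integers. For any $k$, a deterministic polynomial-time algorithm finds descriptors with cost at most $2B$, overlap at most $2B_o$, and $f_\ell(X_\ell)\ge(M_\ell-\eta_\ell)/2$ for all $\ell$.
\end{theorem}
\begin{proof}
Replace each tag $j$ by $k$ tags $(j,1),\dots,(j,k)$ that cover the same objects. Let $(j,t)$ cost $B_oc_{\ell j}+B(t-1)$ for cluster $\ell$. If $q$ of the given descriptors contain $j$, give them $(j,1),\dots,(j,q)$. The second terms of their costs add up to $B\binom q2$, and $\binom q2$ is the contribution of $j$ to the overlap. So the new instance has a disjoint solution of cost at most $2BB_o$.

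Apply Theorem~\ref{thm:auction}(a) and drop the second coordinates to get $X$. Any $q$ clusters that use $j$ held distinct versions of it, whose second terms total at least $B\binom q2$. Hence $B_o\,c(X)+B\cdot\mathrm{overlap}(X)\le2BB_o$.
\end{proof}

\subsection{Rounding a fractional solution}

Let $x\ge0$ satisfy $\sum_\ell x_{\ell j}\le1$ for all $j$. If some random set $R$ with marginals $x_\ell$ has $E[f_\ell(R)]\ge M_\ell$, then \eqref{eq:witness} holds for $\ell$, because $f_\ell(R)\le f_\ell(Y)+\sum_{j\in R}f_\ell(j\mid Y)$. So the next theorem applies when $M_\ell$ is the value at $x_\ell$ of the multilinear extension of $f_\ell$, or even of its concave closure.

\begin{theorem}\label{thm:lottery}
Let $x$ be a witness for a submodular instance, which need not be feasible. There is a random solution $X$ with $\Pr[j\in X_\ell]=x_{\ell j}$ for all $\ell,j$ such that, with probability one, the sets $X_\ell$ are disjoint and $f_\ell(X_\ell)\ge(M_\ell-\eta_\ell)/2$ for all $\ell$.
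\end{theorem}
\begin{proof}
Let $\mathcal F$ be the set of incidence vectors of disjoint solutions with the stated values. Lemmas~\ref{lem:pay} and~\ref{lem:stop} used only a witness, and they hold for real costs. Apply them with $r=1$, any costs $c\ge0$ and any $B>c\cdot x$. There are finitely many solutions, so letting $\eps\to0$ and $B\to c\cdot x$ gives a member of $\mathcal F$ of cost at most $c\cdot x$. By the separation theorem, $x\ge x'$ for some $x'$ in the convex hull of $\mathcal F$.

Draw $X$ from $\mathcal F$ with mean $x'$. Tag $j$ is unused with probability $1-\sum_\ell x'_{\ell j}\ge\sum_\ell(x_{\ell j}-x'_{\ell j})$. When it is unused, we can therefore hand it out at random so that its marginals become exactly $x_{\ell j}$. This decreases no value.
\end{proof}

\section{Approximation using the multilinear extension}
\label{sec:submod}

In this section costs are unit. We replace $f_\ell$ by $\min\{f_\ell/M_\ell,1\}$, so that $f_\ell(O_\ell)=1$. We assume that $B=B^*$ is known: one can try all $B\le m$ and keep the cheapest output that has the promised coverage. Let
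\[
P_B=\Big\{x\ge0:\ \sum_\ell x_{\ell j}\le1\text{ for all }j,\quad\sum_{\ell,j}x_{\ell j}\le B\Big\}.
\]

For a monotone submodular $g$ with values in $[0,1]$, the \emph{multilinear extension} $G(z)$ is the expected value of $g$ on a set that contains each $j$ independently with probability $z_j$. It is affine in each coordinate, and $\partial_jG\in[0,1]$ and $\partial_i\partial_jG\le0$. For $y\ge0$ we also write $H(y)=G(1-e^{-y})$, with the exponential taken coordinatewise. Both functions and their first derivatives can be estimated by sampling to any inverse polynomial accuracy. We use enough samples that all estimates are accurate with high probability.

\subsection{Two tools}

The first lemma is the continuous greedy algorithm of \cite{CVZ}, run for time $\tau$. The second is the cycle cancellation of \cite{CKMV}, to which we add a budget. We prove both in the form that we need.

\begin{lemma}\label{lem:greedy}
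Let $g_1,\dots,g_k:2^T\to[0,1]$ be monotone and submodular. Let $P\subseteq[0,1]^{k\times m}$ be an explicitly given polytope that contains the incidence vector of some $(Y_1,\dots,Y_k)$ with $g_\ell(Y_\ell)\ge v\ge0$ for all $\ell$. In randomized time polynomial in the input size, $\tau$ and $1/\eps$, one can find $x\in P$ with $H_\ell(\tau x_\ell)\ge(1-e^{-\tau})v-\eps$ for all $\ell$.
\end{lemma}
\begin{proof}
If $R$ is the random set that defines $H_\ell(y_\ell)$, then $\partial_jH_\ell(y_\ell)=E[g_\ell(j\mid R)]$. Submodularity gives $\sum_{j\in Y_\ell}\partial_jH_\ell(y_\ell)\ge v-H_\ell(y_\ell)$. Hence, for any $y$, a linear program with estimated coefficients finds $u\in P$ with
\[
\nabla H_\ell(y_\ell)\cdot u_\ell\ \ge\ v-H_\ell(y_\ell)-\eps/2\qquad\text{for all }\ell .
\]
Start from $y=0$ and take $Q$ steps $y\leftarrow y+\lambda u$, where $\lambda=\tau/Q\le\eps/(2m^2)$. The second derivatives of $H_\ell$ are at most $1$ in absolute value. So one step changes $D=v-H_\ell(y_\ell)$ to at most $(1-\lambda)D+\lambda\eps/2+\lambda^2m^2\le(1-\lambda)D+\lambda\eps$. At the end, $D\le e^{-\tau}v+\eps$. The point $x=y/\tau$ is an average of points of $P$.
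\end{proof}

\begin{lemma}\label{lem:round}
Let $g_1,\dots,g_k$ be monotone submodular functions on $N$ items, with values in $[0,1]$ that can be estimated by sampling. Let $x\ge0$ satisfy $\sum_\ell x_{\ell j}\le1$ for all $j$ and $\sum_{\ell,j}x_{\ell j}\le B'$ for an integer $B'$. Let $\eps\in(0,1)$. In randomized polynomial time one can find disjoint sets $Y_1,\dots,Y_k$ of total size at most $B'$ such that, for every $\ell$, some item $j$ satisfies $g_\ell(Y_\ell+j)\ge G_\ell(x_\ell)-\eps$.
\end{lemma}
\begin{proof}
Let $\kappa=1/\lceil7kN/\eps\rceil$. Round $x$ down to multiples of $\kappa$, which costs each $G_\ell$ at most $N\kappa$. Add a cluster $0$ that holds the remainder $x_{0j}=1-\sum_{\ell\ge1}x_{\ell j}$, and give it the function $G_0(x_0)=\sum_jx_{0j}\ge N-B'$. Join cluster $\ell$ to item $j$ whenever $x_{\ell j}>0$.

Suppose that this graph has a simple cycle $\ell_1,j_1,\ell_2,j_2,\dots,\ell_q,j_q$, with indices modulo $q$. Compute positive estimates $a_t$ of $\partial_{j_t}G_{\ell_t}$ and $b_t$ of $\partial_{j_{t-1}}G_{\ell_t}$, each with error at most $\kappa$. Reversing the cycle exchanges $\prod_ta_t$ and $\prod_tb_t$, so assume $\prod_ta_t\ge\prod_tb_t$. Choose $d_t>0$ with $a_td_t=b_td_{t-1}$ for $t=2,\dots,q$. Then $a_1d_1\ge b_1d_q$ as well.

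Scale $d$ so that $d_t\le x_{\ell_{t+1}j_t}$ for all $t$, with equality for some $t$. Let $d'_t$ be $d_t$ rounded down to a multiple of $\kappa$, and move an amount $d'_t$ of item $j_t$ from $\ell_{t+1}$ to $\ell_t$. This deletes an edge and creates none. Only two coordinates of $x_{\ell_t}$ change, so $G_{\ell_t}$ changes by
\[
d'_t\,\partial_{j_t}G_{\ell_t}-d'_{t-1}\,\partial_{j_{t-1}}G_{\ell_t}-d'_td'_{t-1}\,\partial_{j_t}\partial_{j_{t-1}}G_{\ell_t}
\ \ge\ (a_td_t-2\kappa)-(b_td_{t-1}+\kappa)\ \ge\ -3\kappa .
\]
After at most $(k+1)N$ steps the graph is a forest, and each cluster has lost at most $N\kappa+3(k+1)N\kappa\le\eps$.

Root each tree at a cluster, using cluster $0$ in the tree that contains it, and give each item to its parent. Every cluster receives all items in the support of $x_\ell$ except possibly its own parent $j$. So $g_\ell(Y_\ell+j)$ is at least the final value of $G_\ell$, where $j$ is arbitrary for a root. Cluster $0$ receives its whole support, which has at least $N-B'-\eps$ items and hence at least $N-B'$. At most $B'$ items remain for the others.
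\end{proof}

\subsection{Sharing tags among $r$ descriptors}

\begin{theorem}\label{thm:share}
For every integer $r\ge2$ and every feasible submodular instance with unit costs, a randomized algorithm finds, with high probability, a $(1-re^{1-r}-\eps,\,r)$-approximation of load $r$. Its running time is polynomial in the input size, $r$ and $1/\eps$.
\end{theorem}
\begin{proof}
Let $\eps'=\eps/(2r)$. Apply Lemma~\ref{lem:greedy} to $f_1,\dots,f_k$ and $P_B$, with $v=1$, $\tau=r-1$ and accuracy $\eps'$, and let $x$ be the result.

Take $r$ copies of every tag as items, and give cluster $\ell$ the share $x_{\ell j}$ of each copy of $j$. The shares total at most $rB$. For a set $Y$ of copies, delete each copy independently with probability $1/r$, and let $g_\ell(Y)$ be the expected value of $f_\ell$ on the tags that still have a copy. For each fixed set of deleted copies this is a monotone submodular function of $Y$, and therefore so is $g_\ell$. In the experiment that defines its multilinear extension, tag $j$ is present with probability
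\[
1-\big(1-(1-1/r)x_{\ell j}\big)^r\ \ge\ 1-e^{-(r-1)x_{\ell j}},
\]
independently of the other tags. So the multilinear extension has value at least $1-e^{1-r}-\eps'$.

Apply Lemma~\ref{lem:round} with $B'=rB$ and accuracy $\eps'$. Let $X_\ell$ be the set of tags that have a copy in $Y_\ell$. This solution has load $r$ and cost at most $rB$. For each $\ell$, some copy $j$ satisfies $1-g_\ell(Y_\ell+j)\le e^{1-r}+2\eps'$. With probability $1/r$ the copy $j$ is deleted, and then all remaining tags lie in $X_\ell$. Since $f_\ell\le1$, it follows that
\[
1-g_\ell(Y_\ell+j)\ \ge\ \frac1r\,\big(1-f_\ell(X_\ell)\big).
\]
Hence $1-f_\ell(X_\ell)\le re^{1-r}+\eps$.
\end{proof}

Taking $\eps=\xi/2$ and $r=\ln(1/\xi)+\ln\ln(1/\xi)+O(1)$ meets a $1-\xi$ fraction of every requirement. By Proposition~\ref{pro:load}(a), no load $r<\ln(1/\xi)$ suffices in polynomial time.

\subsection{The optimal ratio when $k$ is a parameter}

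\begin{theorem}\label{thm:fpt}
For every integer $r\ge1$ and every feasible submodular instance with unit costs, a randomized algorithm finds, with high probability, a $(1-e^{-r}-\eps,\,r)$-approximation of load $r$. Its running time is $(k/\eps)^{O(k/\eps)}$ times a polynomial in the input size and $r$.
\end{theorem}
\begin{proof}
We assume $\eps\le1/10$ and prove the bound with $5\eps$ in place of $\eps$. We describe a polynomial-time trial that succeeds with probability $(k/\eps)^{-O(k/\eps)}$. Success can be checked, so the theorem follows by repetition.

\smallskip\noindent\emph{Coloring.}
Order each $O_\ell$ arbitrarily. For $j\in O_\ell$, let $w_j$ be the marginal value of $j$ given its predecessors. Then $w(O_\ell)=1$, and by submodularity $f_\ell(Y)\ge w(Y)$ for all $Y\subseteq O_\ell$. Call $j$ \emph{heavy} if $w_j>\eps$, and \emph{light} otherwise. The set $O_\ell$ has $h_\ell<1/\eps$ heavy tags.

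Guess all the numbers $h_\ell$ at random. Independently for each tag, give it each of the colors $1,\dots,k$ with probability $\eps/(2k)$, and otherwise leave it uncolored. We need three events:
\begin{itemize}
\item The guesses are right. This has probability at least $(\eps/2)^k$.
\item For each $\ell$, all heavy tags of $O_\ell$ get color $\ell$. This has probability at least $(\eps/(2k))^{k/\eps}$.
\item For each $\ell$, the colored light tags of $O_\ell$ have total weight at most $\eps$. By Markov's inequality and the disjointness of the sets $O_\ell$, this has probability at least $2^{-k}$.
\end{itemize}
The events are independent, and we assume that all three occur. Let $O'_\ell$ consist of the heavy tags and the uncolored light tags of $O_\ell$. Then $w(O'_\ell)\ge1-\eps$.

\smallskip\noindent\emph{Capping.}
Put $a_j=\eps$ for uncolored tags and $a_j=1$ for colored tags, and define
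\[
g_\ell(Y)=\min_{Z\subseteq Y}\ \big\{f_\ell(Z)+a(Y\setminus Z)\big\}.
\]
This convolution of a monotone submodular function with a nonnegative additive function is monotone and submodular, and it can be evaluated by submodular minimization \cite{Sch}. We have $g_\ell\le f_\ell$, and the marginal values of uncolored tags are at most $\eps$. Every $j\in O'_\ell$ has $a_j\ge w_j$, so $g_\ell(O'_\ell)\ge w(O'_\ell)\ge1-\eps$.

Let $P$ consist of those $x\in P_B$ in which each cluster $\ell$ has no share of a tag of another color, each cluster $\ell$ has total share at most $h_\ell$ in its own color, and the shares of uncolored tags total at most $B-\sum_\ell h_\ell$. This polytope contains $(O'_1,\dots,O'_k)$. Lemma~\ref{lem:greedy}, with $\tau=r$ and $v=1-\eps$, gives $x\in P$ with
\[
H_\ell(rx_\ell)\ \ge\ 1-e^{-r}-2\eps\qquad\text{for all }\ell .
\]

\smallskip\noindent\emph{Rounding the colored tags.}
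Let $R_\ell$ contain each uncolored tag $j$ independently with probability $1-e^{-rx_{\ell j}}$. For sets $A$ of tags of color $\ell$, put $\phi_\ell(A)=E[g_\ell(A\cup R_\ell)]$. This function is monotone and submodular. The point $z$ with $z_j=\min\{1,rx_{\ell j}\}$ has coordinate sum at most $rh_\ell$, and the multilinear extension of $\phi_\ell$ at $z$ is at least $H_\ell(rx_\ell)$.

Randomized swap rounding turns a point of a matroid polytope into an independent set whose expected value is at least that of the multilinear extension \cite[Theorem~1.4]{CVZ}. For the uniform matroid it gives a set $A_\ell$ with $|A_\ell|\le rh_\ell$ and $E[\phi_\ell(A_\ell)]\ge1-e^{-r}-2\eps$. Since $\phi_\ell\le1$, we have $\phi_\ell(A_\ell)\ge1-e^{-r}-3\eps$ with probability at least $\eps$. We round the clusters independently, so this holds for all of them with probability at least $\eps^k$.

\smallskip\noindent\emph{Rounding the uncolored tags.}
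Take $r$ copies of each uncolored tag as items, and give cluster $\ell$ the share $x_{\ell j}$ of each copy of $j$. Let cluster $\ell$ value a set of copies by applying $g_\ell$ to their tags together with $A_\ell$. Since $1-(1-x_{\ell j})^r\ge1-e^{-rx_{\ell j}}$, the multilinear extension has value at least $\phi_\ell(A_\ell)$. Apply Lemma~\ref{lem:round} with $B'=r(B-\sum_\ell h_\ell)$, and let $X_\ell$ consist of $A_\ell$ and the tags of $Y_\ell$.

The one missing item is uncolored and is therefore worth at most $\eps$. Hence
\[
f_\ell(X_\ell)\ \ge\ g_\ell(X_\ell)\ \ge\ \phi_\ell(A_\ell)-2\eps\ \ge\ 1-e^{-r}-5\eps .
\]
A colored tag is used at most once and an uncolored tag at most $r$ times. The cost is at most $r\sum_\ell h_\ell+B'=rB$.
\end{proof}

By Proposition~\ref{pro:load}(b), the fraction $1-e^{-r}$ in Theorem~\ref{thm:fpt} cannot be improved for any $r$, whatever the dependence of the running time on $k$.

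\section{Conclusions}
\label{sec:conc}

Constant coverage of every cluster needs no assumption on the number of clusters or on how tags are distributed, provided that one tag per cluster is discounted or each tag may be used twice. Allowing more uses reduces the unmet fraction at the best possible exponential rate.

Our polynomial-time bounds for unrestricted $k$ are not exactly tight. The best constant $\rho$ in a guarantee $\rho(M_\ell-\eta_\ell)$ for disjoint descriptors is at least $1/2$, and we do not know whether it reaches $1-1/e$. For load $2$, the best fraction lies between $1/2$ and $1-e^{-2}$. For large $r$, the upper and lower bounds on the unmet fraction differ by a factor of $er$. We have not evaluated the algorithms on data. The auction, which needs only marginal coverage counts, is the natural one to try first.

\begin{thebibliography}{99}\small

\bibitem{AEFFG} H.~Akrami, A.~Eden, M.~Feldman, A.~Fiat and Y.~Gal-Tzur. Fair division via resource augmentation. arXiv preprint, 2025.

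\bibitem{AYZ} N.~Alon, R.~Yuster and U.~Zwick. Color-coding. \emph{J. ACM}, 42(4), 1995.

\bibitem{Barriers} Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711, 2026.

\bibitem{BLR} E.~Bamas, S.~Li and L.~Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490, 2025.

\bibitem{BMR} E.~Bamas, S.~Morell and L.~Rohwedder. The submodular Santa Claus problem. In \emph{SODA}, 2025.

\bibitem{BS} N.~Bansal and M.~Sviridenko. The Santa Claus problem. In \emph{STOC}, 2006.

\bibitem{BF} G.~Ben Uziahu and U.~Feige. On fair allocation of indivisible goods to submodular agents. arXiv preprint, 2023.

\bibitem{Ber} D.~P. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. \emph{Ann. Oper. Res.}, 14, 1988.

\bibitem{BD} I.~Bez\'akov\'a and V.~Dani. Allocating indivisible goods. \emph{ACM SIGecom Exchanges}, 5(3), 2005.

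\bibitem{CCK} D.~Chakrabarty, J.~Chuzhoy and S.~Khanna. On allocating goods to maximize fairness. In \emph{FOCS}, 2009.

\bibitem{CKMV} C.~Chekuri, P.~Kulkarni, R.~Mehta and J.~Vondr\'ak. Cycle cancellation for submodular fractional allocations and applications. arXiv preprint, 2025.

\bibitem{CVZ} C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.

\bibitem{DGR} I.~Davidson, A.~Gourru and S.~S. Ravi. The cluster description problem: complexity results, formulations and approximations. In \emph{NeurIPS}, 2018.

\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014.

\bibitem{FKL} H.~Fu, R.~Kleinberg and R.~Lavi. Conditional equilibrium outcomes via ascending price processes with applications to combinatorial auctions with item bidding. In \emph{EC}, 2012.

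\bibitem{KC} A.~S. Kelso and V.~P. Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50(6), 1982.

\bibitem{RRW} L.~Rohwedder, A.~Rouhani and L.~Wennmann. Cost preserving dependent rounding for allocation problems. In \emph{ICALP}, 2025. arXiv:2502.08267.

\bibitem{SGD} P.~Sambaturu, A.~Gupta, I.~Davidson, S.~S. Ravi, A.~Vullikanti and A.~Warren. Efficient algorithms for generating provably near-optimal cluster descriptors for explainability. In \emph{AAAI}, 2020. arXiv:2002.02487.

\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Chapters 44 and 45. Springer, 2003.

\bibitem{ST} D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Math. Program.}, 62, 1993.

\bibitem{SM} F.~Spaeh and A.~Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.

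\bibitem{Udw} R.~Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. In \emph{NeurIPS}, 2018. arXiv:1711.06428.

\bibitem{Wol} L.~A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica}, 2(4), 1982.

\end{thebibliography}
\end{document}
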